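# Identifying latent state transitions from one bit of noise per coordinate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for recovering a latent dynamical system from nonlinear observations rely on process noise with a smooth, richly varying density. We ask what can be recovered when the noise is merely bounded, down to one coin flip per coordinate. We consider decomposed transitions seen through an unknown homeomorphism, with data covering a box a few noise amplitudes wide. We prove that (i) discrete process noise is always identifiable, coordinate by coordinate, and (ii) the latent states are identifiable whenever each noise variable takes infinitely many values. For a class of analytic transitions that includes invertible tanh and GELU networks, we prove that (iii) the states are identifiable **if and only if** no coordinate can be reparametrized so that its noise is additive and integer-valued. With binary noise, states and transition function in this class are identifiable exactly when, for each coordinate, two gradients are linearly independent at one point. These results need no auxiliary variable, no density, no independence assumption and no differentiability of the observation map.

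## 1 Introduction

We study how to recover the hidden states and the transition function of a system whose driving forces are bounded. As a running example, take a video of several coupled carts, each pushed left or right at every step by a controller whose commands were not recorded.

Hızlı et al. (2024) give an identifiability theorem for the states, the process noise and the transition function of a $K$-dimensional latent system. It differentiates the log-density of the noise three times and needs $2K$ sufficiently different values of an auxiliary variable. Yet they name control signals as a source of process noise, and their cartpole is driven by binary actions. Such inputs have no density. *Can one coin flip per coordinate identify a continuous state and its transition function?*

**Identifiability from densities.** Nonlinear ICA is not identifiable from i.i.d. data (Hyvärinen and Pajunen, 1999). The standard remedy is a rank condition on derivatives of a conditional log-density (Hyvärinen et al., 2019). Morioka et al. (2021) and Yao et al. (2021, 2022) brought it to dynamical systems. Recent work treats environment-dependent dynamics (Ye et al., 2026), instantaneous effects (Yamada et al., 2026), hidden switching (Balsells-Rodas et al., 2026) and diffusions observed in two regimes (Wang et al., 2026). These results concern continuously distributed noise.

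**Identifiability from actions and supports.** The closest work on discrete inputs is Lachapelle (2025), whose connectedness argument we reuse. It identifies unobserved actions up to a relabeling of the whole action set. Schur (2026) does the same for stochastic transitions, given diverse demonstrators. For $K$ bits this leaves $(2^K)!$ labelings and does not address the coordinates of the state. Nam et al. (2026, App. A.2) suggest that factors of a transition might be identifiable under independence and variability assumptions, without proving it.

Product supports have been used for static disentanglement (Wang and Jordan, 2021), with guarantees for polynomial decoders (Ahuja et al., 2023). Under general diffeomorphisms, axis-aligned discontinuities identify quantized factors (Barin-Pacela et al., 2024). Weakly supervised methods are given pairs of observations that differ by a sparse change (Locatello et al., 2020; Brehmer et al., 2022). Among these, Ahuja et al. (2022b) treat finitely many labeled additive shifts, under analytic mixing and a further regularity assumption.

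**Our contributions.** To our knowledge, we give the first identification of continuous states and their transition function from unlabeled finite-valued noise under arbitrary continuous invertible mixing.

We first identify the noise (Theorem 1). This reduces the $(2^K)!$ labelings of $K$ bits to the unavoidable permutations and flips. It also tells us which successors of a state differ in just one noise variable. The maps between such successors generate a group acting on each coordinate line, and the other learned coordinates must be invariant under it. Invariants are constant where the maps fail to commute (Theorem 2). For tame analytic systems, a nonconstant invariant forces the noise onto a lattice, which gives a necessary and sufficient condition (Theorem 3).

## 2 An identifiability framework for bounded noise

We describe the model, list the assumptions, and then state the results. All proofs are in Appendix A.

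### 2.1 Generative model

Let $K\ge2$. States $z_t\in\mathbb R^K$, process noise $s_t\in\mathbb R^K$ and observations $x_t$ satisfy

$$z_t=f(z_{t-1},s_t),\qquad x_t=g(z_t).$$

We call $F_s=f(\cdot,s)$ a *branch*. If a regime index is recorded, we fix one of its values. A *$j$-line* is a line parallel to the $j$th axis, and a *box* is a product of intervals, possibly unbounded.

### 2.2 Identifiability theory

Hats denote a learned model. Assumptions (B0)–(B3) concern both models, and the first three follow Hızlı et al. (2024).

- ***(B0)* Distribution matching.** For one $t$, the pair $(x_{t-1},x_t)$ has the same law in both models.

- ***(B1)* Injectivity.** The maps $g$ and $\hat g$ are homeomorphisms from $\mathbb R^K$ onto the same set. We write $h=\hat g^{-1}\circ g$ for the map from true to learned states.

- ***(B2)* Decomposed transitions.** We have $z_{kt}=f_k(z_{t-1},s_{kt})$, where $f_k$ is continuous on $\mathbb R^K\times S_k$ and strictly increasing in its last argument. Here $S_k$ is the support of $s_{kt}$. For a continuous decomposed transition with bijective augmentation $(z,s)\mapsto(z,f(z,s))$ on $\mathbb R^{2K}$, monotonicity is only a choice of signs.

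- ***(B3)* Bounded noise.** Each $S_k$ is compact and has at least two points. The pair $(z_{t-1},s_t)$ has support $\Omega\times S$, where $\Omega$ is the support of $z_{t-1}$ and $S=\prod_kS_k$. The learned model has its own sets $\hat\Omega$ and $\hat S_k$.

The next two assumptions concern only the true model.

- ***(B4)* Coverage.** The set $\Omega$ is connected, and the noise amplitude $\Delta=\sup_{k,z}\operatorname{diam}f_k(z,S_k)$ is finite. There is an open box $W$, with all sides longer than $4\Delta$, such that $W\subset F_s(\Omega)$ for every $s\in S$.

- ***(B5)* Tame invertible branches.** Every $F_s$ is a real-analytic diffeomorphism of $\mathbb R^K$, and all $F_s$ are definable in one o-minimal expansion of the real field.

Put
$$B(z)=f(z,S),\qquad W_r=\{y:y+[-r,r]^K\subset W\},\qquad Q=W_{2\Delta}.$$
The states are *identifiable on $Q$* if, for every learned model satisfying (B0)–(B3), some permutation of its coordinates gives $h(y)=(h_1(y_1),\dots,h_K(y_K))$ on $Q$.

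**Remark.** Assumption (B3) only says that every combination of noise values is possible in every state. The noise may be autocorrelated, dependent across coordinates, or chosen by a randomized feedback controller.

If $z_{t-1}$ has full support, $\Delta<\infty$ and the branches are onto, then (B4) holds with $Q=\mathbb R^K$. Bounded boxes let us also treat stationary systems with compact support.

Networks built from affine maps and tanh, sigmoid, softplus or SiLU activations are analytic and definable (Wilkie, 1996). So are GELU networks (Speissegger, 1999). For all of these, (B5) only asks that the branches be diffeomorphisms.

### 2.3 Main theoretical contribution

Call coordinate $j$ *thick* if $S_j$ contains a nondegenerate interval, and *thin* otherwise. Finite-valued noise is thin.

A *$j$-pair* is a pair $(s,s')$ in $S$ with $s_j<s'_j$ and $s_i=s'_i$ for $i\ne j$. It is a *$j$-edge* if also $s_i\in\{\min S_i,\max S_i\}$ for all $i\neq j$.

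Lemma 1 below shows that, for $z\in\Omega$ and $s\in S$, the equation

$$h(f(z,s))=\hat f\big(h(z),\sigma(z,s)\big)\tag{1}$$

defines a unique learned noise value $\sigma(z,s)\in\hat S$.

**Theorem 1 (Identifiability of the process noise).** *Under (B0)–(B4), the learned coordinates can be permuted so that the following hold.*

*(a) For every thin $k$ there is a strictly monotone bijection $\sigma_k:S_k\to\hat S_k$ with $\sigma_k(z,s)=\sigma_k(s_k)$ on $\Omega\times S$.*

*(b) If $(s,s')$ is a $j$-edge, $k\ne j$, $z\in\Omega$ and $B(z)\subset W$, then $h_k(F_sz)=h_k(F_{s'}z)$.*

We keep this ordering from now on. Call coordinate $j$ *separated* if no $h_k$ with $k\ne j$ depends on $y_j$ on $Q$. If all coordinates are separated, then $h$ is element-wise on $Q$.

When the branches are homeomorphisms, each $j$-edge defines a *$j$-swap* $T=F_{s'}\circ F_s^{-1}$. It sends the state that occurred to the state that would have occurred with a different $j$th noise value.

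**Theorem 2 (Identifiability of the latent states).** *Under (B0)–(B4), coordinate $j$ is separated in either of these cases.*

*(i) The set $S_j$ is infinite.*

*(ii) The branches are homeomorphisms of $\mathbb R^K$. For a dense set of the $j$-lines $L$ meeting $Q$, there are $j$-swaps $T,T'$ with $TT'y\ne T'Ty$ for all but countably many $y\in L\cap Q$.*

Call $j$ a *lattice coordinate* if there are an increasing homeomorphism $\theta$ of $\mathbb R$, a continuous function $\varphi$ and a map $m:S_j\to\mathbb Z$ such that

$$\theta\big(f_j(z,s_j)\big)=\varphi(z)+m(s_j)\qquad\text{for all }z\in\mathbb R^K,\ s_j\in S_j.\tag{2}$$

This forces $S_j$ to be finite.

**Theorem 3 (Lattice noise is the only obstruction).** *Let the true model satisfy (B1)–(B4), and also (B5) if some $S_j$ is finite. The states are identifiable on $Q$ if and only if there is no lattice coordinate.*

*If there is a lattice coordinate, identifiability fails even when sequences of any length, any auxiliary variable and the noise itself are observed.*

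**Corollary 1 (Identifiability of the transition function).** *Assume (B0)–(B4) and that all coordinates are separated. If some coordinate is thick, assume also that the noise is independent of the previous state in both models. Then there are strictly monotone bijections $\sigma_k:S_k\to\hat S_k$ such that*

$$\hat f_k\big(h_1(z_1),\dots,h_K(z_K),\sigma_k(s_k)\big)=h_k\big(f_k(z,s_k)\big)$$

*for all $k$, all $s\in S$, and all $z\in\Omega\cap Q$ with $B(z)\subset Q$.*

## 3 A practical criterion for binary noise

For coin flips, Theorem 3 becomes a test on first derivatives.

**Corollary 2 (Two gradients).** *Let $S_k=\{0,1\}$ for all $k$, and let the true model satisfy (B1)–(B5). The states are identifiable on $Q$ if and only if, for each $j$, there is a point $z\in\mathbb R^K$ at which*

$$\nabla_zf_j(z,0)\quad\text{and}\quad\nabla_zf_j(z,1)\quad\text{are linearly independent.}\tag{3}$$

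*In that case the noise and the transition function are identified as in Theorem 1 and Corollary 1.*

The variability assumptions of Hızlı et al. require rank $2K$ at every point. Condition (3) requires rank two at one point per coordinate, and that point need not be visited by the data.

A $2\times2$ minor in (3) is analytic in the weights of an analytic network. On a connected open set of admissible weights, the test therefore succeeds almost everywhere as soon as it succeeds once.

One bit per coordinate is the minimum. If coordinate $j$ had no noise, replacing $y_k$ by $y_k+y_j$ would give another decomposed model for the same data.

## 4 Examples

The examples answer three questions.

- ***(Q1)*** Can a stationary system driven by fair coins be identifiable?
- ***(Q2)*** What happens for linear, uncoupled and piecewise-linear systems?
- ***(Q3)*** Are coverage and tameness needed?

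### 4.1 Coupled carts

Let the $s_{kt}=\pm1$ be independent fair coins, let $0\le\varepsilon\le0.04$, and set

$$f_k(z,s_k)=0.95\,z_k+s_k\,(1+\varepsilon\tanh z_{k+1}),$$

with indices modulo $K$. Each branch is $0.95$ times the sum of the identity and a contraction, so (B5) holds. Each branch is also a contraction in the maximum norm.

By Hutchinson (1981), there is a unique stationary law. Its support $\Omega$ is the Hausdorff limit of the sets $C_{n+1}=\bigcup_sF_s(C_n)$, starting from any nonempty compact $C_0$.

**Coverage.** Take $C_0=[-19,19]^K$ and $W=(-17,17)^K$. If $y=F_sz$, then $0.95\,z_k=y_k-s_kd_k$ with $d_k\in[0.96,1.04]$. The right side has modulus at most $18.04<0.95\cdot19$ in two cases: when $y\in C_0$ and $s$ has the signs of $y$, and when $y\in W$ and $s$ is arbitrary.

Hence $C_0\subset C_1$, and $W\subset F_s(C_0)$ for every $s$. The sets $C_n$ increase and are connected by induction, so $\Omega$ is connected and contains $C_0$. Since $\Delta\le2.08$, assumption (B4) holds with $Q\supset[-12,12]^K$.

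**Result.** The gradients in (3) are $0.95\,e_k\pm\varepsilon\operatorname{sech}^2(z_{k+1})\,e_{k+1}$. The stationary system is therefore identifiable on $Q$ exactly when $\varepsilon>0$.

### 4.2 Linear, uncoupled and piecewise-linear systems

In these examples $z_{t-1}$ has full support.

**Linear dynamics.** Let $z_t=Mz_{t-1}+s_t$ with $M$ invertible. The $j$-swaps are translations by differences of points of $S_j$. Coordinate $j$ is thus a lattice coordinate exactly when these differences generate a cyclic group. Supports $\{0,1,\sqrt2\}$ or $[0,1]$ identify the states, while $\{0,1\}$ and $\{0,1,2\}$ do not.

**Uncoupled dynamics.** Under (B5), if a binary coordinate depends only on its own past, both gradients in (3) are multiples of $e_j$ and identifiability fails. Independent processes are the classical identifiable case for smooth noise (Hyvärinen and Morioka, 2017). With binary noise, coupling is necessary.

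**A ReLU transition.** Let $K=2$, $s_k\in\{0,1\}$, $\varepsilon=0.01$ and
$$f_k(z,s_k)=z_k+s_kd_k(z),\qquad d_k(z)=k+\varepsilon\operatorname{clip}(z_1+z_2,-50,50).$$
The branches are homeomorphisms and $\Delta=2.5$. Take $W=(-20,20)^2$. Clipping is inactive in any composition of two swaps starting in $Q$.

There the two $1$-swaps have displacements $d_1(y)$ and $(d_1(y)-\varepsilon)/(1+\varepsilon)$. The two $2$-swaps have displacements $d_2(y)$ and $(d_2(y)+\varepsilon)/(1+\varepsilon)$. On each line, these formulas give affine maps with slopes other than one and with different fixed points. Such maps commute nowhere, so Theorem 2(ii) applies.

### 4.3 Removing assumptions

**Without coverage.** Let $K=2$ and $z_t=z_{t-1}+s_t$, with independent fair bits and $\Omega$ a small disc around the origin. Choose a homeomorphism $h$ that is the identity on $\Omega$ and $\Omega+(1,0)$, and that exchanges $\Omega+(0,1)$ and $\Omega+(1,1)$ by translations. The same dynamics with decoder $g\circ h^{-1}$ satisfy (B0)–(B3), but the learned noise is $(s_1\oplus s_2,s_2)$. So Theorem 1(a) fails.

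**Without tameness.** Take the same random walk with full support. For small $\varepsilon>0$, conjugate it by the analytic diffeomorphism

$$H(y)=\big(y_1+\varepsilon e^{-y_1^2}\sin2\pi y_2,\;\;y_2+\varepsilon e^{-y_2^2}\sin2\pi y_1\big).$$

Since $H_k(y+s)$ depends on $s$ only through $s_k$, the new system is decomposed. It satisfies all the assumptions except definability. It is not identifiable, because the random walk explains the same data.

However, the gradients of $H_1(y)$ and $H_1(y+e_1)$ at $y=0$ are $(1,2\pi\varepsilon)$ and $(1,2\pi\varepsilon/e)$. So (3) holds for $j=1$, and by symmetry for $j=2$. Analyticity alone is therefore not enough in Theorem 3.

## 5 Discussion

Bounded noise identifies a latent system through the geometry of its successor sets. Under our assumptions the only obstruction is additive integer noise, and a generic network driven by one bit per coordinate avoids it.

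The results concern exact distributions, and we give no finite-sample rates. For finite noise, state identification uses invertible branches, and for piecewise-linear transitions we have only a sufficient condition. Systems in which one input drives several coordinates, including the cartpole itself, fall outside (B2). Treating them would require understanding the invariants of swap groups acting in dimension greater than one.

## A Identifiability theory

### A.1 Successor sets

By (B2), the successor set $B(z)=\prod_kf_k(z,S_k)$ is a product of compact sets, and $f(z,\cdot)$ is a homeomorphism from $S$ onto it. The same holds for $\hat B(\hat z)=\hat f(\hat z,\hat S)$.

**Lemma 1.** *For every $z\in\Omega$ we have $h(B(z))=\hat B(h(z))$. The map $\sigma$ in (1) is continuous on $\Omega\times S$, and each $\sigma(z,\cdot):S\to\hat S$ is a homeomorphism.*

*Proof.* The map $(z,s)\mapsto(z,f(z,s))$ is continuous, and it is proper because $S$ is compact. By (B3), the support of $(z_{t-1},z_t)$ is therefore $\{(z,y):z\in\Omega,\ y\in B(z)\}$. The learned support has the same form.

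By (B0) and (B1), the homeomorphism $h\times h$ maps the first support onto the second. Comparing fibers gives the first claim and shows that $\sigma(z,\cdot)$ is a homeomorphism. Finally, $\sigma$ has a closed graph and takes values in a compact set, so it is continuous. ∎

### A.2 Proof of Theorem 1: Identifiability of the process noise

**Step 1: Thick coordinates.** Let $j$ be thick and let $c$ be an interior point of $S_j$. Let $s^-$ and $s^+$ have $j$th entry $c$, with all other entries minimal and maximal respectively. Given $y\in W$, use (B4) to choose $z^\pm\in\Omega$ with $F_{s^\pm}z^\pm=y$.

For $i\neq j$, the number $y_i$ is the minimum of $f_i(z^-,S_i)$ and the maximum of $f_i(z^+,S_i)$. Hence $P=B(z^-)\cap B(z^+)$ lies in the $j$-line through $y$. The connected component of $y$ in $P$ is a compact segment with $y$ in its relative interior.

By Lemma 1, $h(P)$ is an intersection of two product sets, so it is a product set. Its components are products of compact intervals, possibly degenerate. Such a product is homeomorphic to a segment only if exactly one factor is nondegenerate. Thus, near $y$ on its $j$-line, all coordinates of $h$ but one are constant.

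The index of the nonconstant coordinate is locally constant along the line. So on each segment $L\cap W$ of a $j$-line, one coordinate of $h$ is strictly monotone and the others are constant. A strict inequality between two values of that coordinate persists on nearby parallel lines. The set of $j$-lines meeting $W$ is connected, so the index $\pi(j)$ and the direction of monotonicity are the same throughout $W$.

The map $\pi$ is injective. Otherwise two different axis segments through $y$ would both map onto neighborhoods of $h(y)$ in the same line, contradicting injectivity of $h$.

Each learned coordinate $\pi(j)$ is thick, since $\hat B(h(z^-))$ contains a segment in that direction. The number of thick coordinates is the largest dimension of a component of $S$. As $S$ and $\hat S$ are homeomorphic, this number is the same in both models.

Reorder the learned coordinates so that $\pi(j)=j$. The two models then have the same thick indices, and we have proved:

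$(\ast)$ *For thick $j$, the function $h_j$ is strictly monotone in $y_j$, in one direction throughout $W$. No other $h_k$ depends on $y_j$ on $W$.*

**Step 2: A maximum principle.** Let $k$ be thin. For fixed $s$, the continuous map $z\mapsto\sigma_k(z,s)$ sends the connected set $\Omega$ into a set containing no interval. It is therefore a constant, which we write $\sigma_k(s)$. By (1) and (B2),

$$\operatorname{sign}\big(h_k(F_{s'}z)-h_k(F_sz)\big)=\operatorname{sign}\big(\sigma_k(s')-\sigma_k(s)\big)\qquad(z\in\Omega).$$

We claim that, for each $j$, this sign has the same value $\epsilon_{kj}\in\{-1,0,1\}$ for all $j$-pairs. If not, there are $j$-pairs $(s,s')$ and $(r,r')$ and a choice of $\psi=\pm h_k$ with

$$\psi(F_{s'}z)>\psi(F_sz),\qquad\psi(F_{r'}z)\le\psi(F_rz)\qquad\text{for all }z\in\Omega.$$

Take a closed segment $I\subset W$ of length $2\Delta$ on a $j$-line. Let $y$ be the leftmost maximizer of $\psi$ on $I$.

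- If $y$ lies in the left half of $I$, write $y=F_sz$ with $z\in\Omega$. Then $F_{s'}z$ lies in $I$ and has a larger value of $\psi$.
- If $y$ lies in the right half, write $y=F_{r'}z$ with $z\in\Omega$. Then $F_rz$ lies in $I$, strictly to the left of $y$, and its value is at least $\psi(y)$.

Both cases contradict the choice of $y$, which proves the claim.

**Step 3: Proof of (a).** For thin $k$, let $J_k=\{j:\epsilon_{kj}\ne0\}$. This set is nonempty, because $\sigma_k$ maps onto $\hat S_k$ and so is not constant. It contains no thick $j$: apply $(\ast)$ to $F_{s^-}z^-\in W$ and to the point obtained by increasing $c$ slightly.

The sets $J_k$ are disjoint. Suppose $j\in J_k\cap J_l$ with $k\ne l$. Since $\sigma(z,\cdot)$ maps onto the product $\hat S$, some $s$ simultaneously maximizes $\epsilon_{kj}\sigma_k$ and minimizes $\epsilon_{lj}\sigma_l$. Both functions increase strictly in $s_j$. Hence $s_j=\max S_j$ and $s_j=\min S_j$, which is impossible.

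So the $J_k$ are disjoint nonempty sets of thin indices, one for each thin index. They must be singletons. Reordering the thin learned coordinates so that $J_k=\{k\}$ proves (a).

**Step 4: Proof of (b).** For thin $k$, part (a) gives $h_k(F_sz)=\hat f_k(h(z),\sigma_k(s_k))$, and (b) follows.

Let $k$ be thick, let $B(z)\subset W$, and let $s_k$ be an extreme point of $S_k$. Let $R$ be the set of $r\in S$ that agree with $s$ in all thin coordinates. By (a), $\sigma(z,\cdot)$ maps $R$ onto the full slice of $\hat S$ with thin coordinates $\sigma_i(s_i)$. Therefore

$$\{h_k(F_rz):r\in R\}=\hat f_k(h(z),\hat S_k).$$

By $(\ast)$, on $R$ the quantity $h_k(F_rz)$ is a strictly monotone function of $r_k$ alone, in a direction that does not depend on $R$. So $h_k(F_sz)$ is the maximum or the minimum of the right side, and $s_k$ alone determines which. The two ends of a $j$-edge with $j\neq k$ share the same extreme $s_k$. This proves (b). ∎

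### A.3 Proof of Theorem 2: Identifiability of the latent states

Fix $k\ne j$ and a $j$-line $L$ meeting $Q$. Identify $L$ with $\mathbb R$, and put $\psi=h_k|_L$. Note that $B(z)\subset W$ whenever $B(z)$ meets $W_\Delta$.

**Case (i).** The infinite compact set $S_j$ has an accumulation point $c$. Suppose it is approached from the right; the other case is symmetric. Let $s$ have $j$th entry $c$ and all other entries minimal.

Write any $y\in L\cap Q$ as $F_sz$ with $z\in\Omega$. Theorem 1(b) gives points strictly to the right of $y$, and arbitrarily close to it, at which $\psi$ equals $\psi(y)$. So for $p<q$ in $L\cap Q$, the last point of $[p,q]$ at which $\psi$ equals $\psi(p)$ must be $q$. Hence $\psi$ is constant on $L\cap Q$.

**Case (ii).** A $j$-swap $T$ changes only the $j$th coordinate, and increases it by an amount in $(0,\Delta]$. It restricts to a homeomorphism of each $j$-line. This restriction has no fixed point, so it is increasing. By (B4) and Theorem 1(b),

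$$h_k\circ T=h_k\quad\text{on }W_\Delta.\tag{4}$$

The next lemma is a local analogue of the classical fact that an invariant measure on the line makes translation numbers additive (see Navas, 2011, Ch. 2). We count excursions in place of measuring intervals.

**Lemma 2.** *Let $a,b$ be increasing homeomorphisms of $\mathbb R$ that move every point to the right, and let $\psi$ be continuous. Suppose $\psi\circ a=\psi$ on $[x,bx]$ and $\psi\circ b=\psi$ on $[x,ax]$. Then $\psi$ equals $\psi(x)$ everywhere between $abx$ and $bax$.*

*Proof.* Put $c=\psi(x)$. The points $ax$, $bx$, $abx$ and $bax$ lie in the level set $\{\psi=c\}$.

Fix $\delta>0$. For $p\le q$ in this level set, let $N[p,q]$ count the components of $\{\psi\ne c\}$ inside $(p,q)$ on which $|\psi-c|$ reaches $\delta$. This count is finite by uniform continuity, and it is additive over adjacent intervals.

The map $a$ sends $[x,bx]$ onto $[ax,abx]$ and preserves $\psi$. Likewise $b$ sends $[x,ax]$ onto $[bx,bax]$. Hence

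$$N[x,abx]=N[x,ax]+N[x,bx]=N[x,bax].$$

The count between $abx$ and $bax$ is therefore zero for every $\delta$. ∎

Let $a,b$ be the restrictions of two $j$-swaps to $L$. By (4), Lemma 2 applies at every $x\in L\cap Q$.

Suppose $abx\ne bax$, and choose $p$ strictly between these points. For $x'$ near $x$, the point $p$ also lies between $abx'$ and $bax'$, so $\psi(x')=\psi(p)$. Thus $\psi$ is locally constant at $x$.

If $a$ and $b$ commute at only countably many points of $L\cap Q$, then $\psi$ takes countably many values on that interval. Since $\psi$ is continuous, we obtain:

$(\ast\ast)$ *If two $j$-swaps commute at only countably many points of $L\cap Q$, then $h_k$ is constant on $L\cap Q$.*

In case (ii) this holds for a dense set of lines. By continuity, $h_k$ is constant on $L\cap Q$ for every $j$-line $L$. ∎

### A.4 Proof of Theorem 3: Lattice noise is the only obstruction

**A lattice coordinate prevents identification.** The construction is a periodic shear, of the kind that arises as an equivariance of fixed shifts (cf. Ahuja et al., 2022a). Assume (2) and choose $k\ne j$. Define a homeomorphism by

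$$h_k(y)=y_k+\sin\big(2\pi\theta(y_j)\big),\qquad h_i(y)=y_i\quad(i\ne k).$$

By (2),

$$h_k(f(z,s))=f_k(z,s_k)+\sin\big(2\pi\varphi(z)\big).$$

So $\hat f(\hat z,s)=h(f(h^{-1}\hat z,s))$ satisfies (B2). With $\hat g=g\circ h^{-1}$, $\hat z_t=h(z_t)$ and the same noise, the two models produce identical observations along every path. The function $h_k$ depends on both $y_k$ and $y_j$ on every open box. This proves necessity and the last sentence of the theorem.

For the converse we use an elementary fact about groups acting on the line, in the spirit of Hölder's theorem (Navas, 2011, Ch. 2).

**Lemma 3.** *Let $G$ be a group of increasing analytic diffeomorphisms of $\mathbb R$, containing an element $a$ that moves every point to the right. If $G$ preserves a nonconstant continuous function $\psi$, then $G$ is generated by one element that moves every point to the right.*

*Proof.* Suppose some $\gamma\ne\mathrm{id}$ in $G$ has a fixed point. Its fixed set is countable by analyticity. Every point converges to a fixed point under iteration of $\gamma$ or of $\gamma^{-1}$. So $\psi$ takes countably many values and is constant, a contradiction. Thus $G$ acts freely.

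Let $(p,q)$ be a component of $\{\psi\ne\psi(0)\}$. It is bounded, because $a^n(0)\to\pm\infty$ as $n\to\pm\infty$. Distinct orbit points $\gamma p\in[p,ap)$ give distinct components $(\gamma p,\gamma q)\subset[p,ap]$, and $\psi$ has the same positive oscillation on all of them. By uniform continuity there are only finitely many.

Choose $\tau\in G$ so that $\tau p$ is the least orbit point above $p$. As $\tau$ has no fixed point, it moves every point to the right. For any $\gamma\in G$ there is then an integer $n$ with $p\le\tau^{-n}\gamma p<\tau p$. Hence $\tau^{-n}\gamma p=p$, and freeness gives $\gamma=\tau^n$. ∎

We also use two standard facts about o-minimal structures (van den Dries, 1998, Chs. 1 and 3). First, compositions and inverses of definable maps are definable, as are their limits in one variable. Second, a definable function on $\mathbb R$ is constant or strictly monotone near each of $\pm\infty$. In particular, a bounded one has limits at both ends.

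**Failure of separation forces a lattice.** Suppose that some $h_k$ depends on $y_j$ on $Q$, with $k\ne j$. By Theorem 2(i), $S_j$ is finite, so (B5) holds. There are finitely many $j$-swaps, and they generate a countable group $\Gamma$. By continuity, $h_k$ is nonconstant on $L\cap Q$ for a nonempty open set of $j$-lines $L$.

**Step 1: The group is cyclic on each of these lines.** Fix such a line $L$, and put $\psi=h_k|_L$ and $I=L\cap W_\Delta$. By $(\ast\ast)$, any two swaps commute at uncountably many points of $L$. By analyticity they commute on all of $L$.

Choose a swap $a$ and a point $x_0\in L\cap Q$, so that $[x_0-\Delta,x_0+\Delta]\subset I$. Let $\tilde\psi$ be the $a$-invariant extension to $L$ of the restriction of $\psi$ to $[a^{-1}x_0,x_0]$. By (4), it is well defined and continuous.

The function $\tilde\psi$ agrees with $\psi$ on $I$. Indeed, the part of an $a$-orbit joining a point of $I$ to $[a^{-1}x_0,x_0]$ stays in $I$, where (4) holds. In particular $\tilde\psi$ is nonconstant.

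Any other swap $b$ maps $[a^{-1}x_0,x_0]$ into $I$, so $\tilde\psi\circ b=\tilde\psi$ on $[a^{-1}x_0,x_0]$. Since $b$ commutes with $a$, the equality holds on all of $L$. Lemma 3 now shows that the restriction of $\Gamma$ to $L$ is cyclic.

**Step 2: One generator works on all lines.** For each line from Step 1 there are $\tau\in\Gamma$ and positive integers $m_T$ such that $T=\tau^{m_T}$ on that line for every $j$-swap $T$. There are only countably many choices of $\tau$ and the exponents.

By Baire's theorem, one choice satisfies these identities on a nonempty open subset of $\mathbb R^K$. By analyticity, it satisfies them everywhere. This $\tau$ is definable. It is increasing on each $j$-line and moves each point to the right by at most $\Delta$.

**Step 3: Parallel edges have the same exponent.** Fix a $j$-edge $(s,s')$ and an index $i\ne j$. Let $(r,r')$ be the $j$-edge obtained by changing the $i$th entry to the other extreme point of $S_i$. Write

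$$F_{s'}F_s^{-1}=\tau^m,\qquad F_{r'}F_r^{-1}=\tau^n,\qquad A=F_rF_s^{-1}.$$

The map $A$ changes only coordinate $i$. For $y=F_sz$, the points $\tau^my=F_{s'}z$ and $\tau^nAy=F_{r'}z$ have the same $j$th coordinate.

Freeze all coordinates except $v=y_i$ and $w=y_j$. Let $\tau_v(w)$ be the $j$th coordinate of $\tau y$, and let $\alpha_w(v)$ be the $i$th coordinate of $Ay$. Then

$$\tau^{\,n}_{\alpha_w(v)}(w)=\tau^{\,m}_v(w).\tag{5}$$

The difference $\alpha_w(v)-v$ always has the sign of $r_i-s_i$. So all forward orbits of all the maps $\alpha_w$ tend to the same end $\omega\in\{-\infty,+\infty\}$. By o-minimality, the limits

$$P_l(w)=\lim_{v\to\omega}\tau_v^{\,l}(w)\qquad(l\ge1)$$

exist and are definable functions of $w$. They are nondecreasing in $w$ and in $l$, and $w\le P_l(w)\le w+l\Delta$.

We claim that $m=n$. The two edges play symmetric roles, so it suffices to rule out $m>n$.

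Suppose $m>n$. Taking limits in (5) along an orbit of $\alpha_w$ gives $P_m=P_n$, and hence $P_{n+1}=P_n$. Equation (5) also shows that $\tau_v^n(w)$ increases strictly along that orbit. Therefore

$$P_n(w)>w\qquad\text{for all }w.\tag{6}$$

The function $P_n$ is definable and tends to $+\infty$, so it is strictly increasing on some half-line $(w_0,\infty)$. Let $w>w_0$. If there were a $w'$ with $w<w'<P_1(w)$, then $\tau_v(w)>w'$ for $v$ near $\omega$. This would give $P_{n+1}(w)\ge P_n(w')>P_n(w)$, which is false. So $P_1$ is the identity on $(w_0,\infty)$.

Now suppose $P_l$ is the identity there. For $w'>w>w_0$ we have $\tau_v(w)<w'$ for $v$ near $\omega$, so $P_{l+1}(w)\le P_l(w')=w'$. Letting $w'$ decrease to $w$ shows that $P_{l+1}$ is the identity there too. By induction so is $P_n$, contradicting (6). Thus $m=n$.

**Step 4: The lattice.** With $m=n$, equation (5) says that $v\mapsto\tau_v^m(w)$ is constant along the orbits of $\alpha_w$. It therefore equals its limit $P_m(w)$. So the $j$th coordinate of the swap does not depend on $y_i$.

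This holds for every $j$-swap and every $i\ne j$. Hence every element of $\Gamma$, including $\tau$, acts by a homeomorphism of $y_j$ alone.

Choose an increasing homeomorphism $\theta:[0,\tau(0)]\to[0,1]$, and extend it to $\mathbb R$ by $\theta\circ\tau=\theta+1$. The swaps of the $j$-edges starting at $(\min S_1,\dots,\min S_K)$ then give

$$\theta\big(f_j(z,s_j)\big)=\theta\big(f_j(z,\min S_j)\big)+m(s_j)$$

with $m(s_j)\in\mathbb Z$. This is (2). Consequently, if there is no lattice coordinate, all coordinates are separated for every learned model. ∎

### A.5 Proofs of the corollaries

**Corollary 1.** For thin $k$, combine (1) with Theorem 1(a). For thick $k$ we use the usual quantile argument (cf. Matzkin, 2003).

The set $U=\{z\in\Omega:B(z)\subset Q\}$ is relatively open in $\Omega$. For $z\in U$, equation (1) shows that $\sigma_k(z,s)$ depends on $s$ only through $s_k$. As a function of $s_k$, it is a strictly monotone bijection onto $\hat S_k$ with the same direction as $h_k$.

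By (B0), the pair $(h(z_{t-1}),\sigma(z_{t-1},s_t))$ has the law of $(\hat z_{t-1},\hat s_t)$. By independence, for almost every $z\in U$ the map $\sigma_k(z,\cdot)$ sends the law $\mu$ of $s_{kt}$ to the law of $\hat s_{kt}$.

Two such maps differ by an increasing bijection $\rho$ of $S_k$ that preserves $\mu$. If $\rho(c)\ne c$, the distribution function of $\mu$ takes equal values at $\rho^{-1}(c)$ and $\rho(c)$, which lie on opposite sides of $c$. A neighborhood of $c$ is then null, contradicting $c\in S_k$.

So $\sigma_k(z,\cdot)$ is the same for almost every $z\in U$. These points are dense in $U$, and continuity extends the conclusion to all of $U$. Equation (1) gives the claim. ∎

**Corollary 2.** Let $F_0$ be the branch with all noise entries zero, and put $u(y)=f_j(F_0^{-1}y,1)$. This is the $j$th coordinate of a $j$-swap.

If (2) holds, then $u$ depends only on $y_j$. Conversely, if $u$ depends only on $y_j$, it is a homeomorphism of $\mathbb R$ that moves every point to the right. Conjugating it to the unit translation, as in Step 4 of Appendix A.4, gives (2).

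Thus $j$ is a lattice coordinate exactly when $\nabla u$ is everywhere a multiple of $\nabla y_j$. Pulling back by the diffeomorphism $F_0$, this says that $\nabla_zf_j(z,1)$ is everywhere a multiple of the nonzero vector $\nabla_zf_j(z,0)$. That is the negation of (3). The result now follows from Theorems 1 and 3 and Corollary 1. ∎
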